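# The Worst-Case Calibration Sample Complexity of Layer-wise Pruning, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot pruners calibrate each layer on the outputs of the layers already pruned. These outputs depend on the whole calibration set, so single-layer risk bounds for independent samples do not extend to the network. We determine how many samples a network guarantee requires. We consider depth $L$, width $d$, bounded activations, arbitrary maps between layers and a fixed ridge term. Every layer must come within a fixed factor of its optimal regularized population risk. Up to logarithmic factors, the worst-case sample complexity is $\min\{dL,\ d^{3/2}\sqrt L\}$. Sample splitting attains the first term, and adding noise to the Gram matrices attains the second. The lower bound holds at 50% sparsity for every procedure, even one that knows the network and has unlimited computing time. That construction uses exponentially long inputs. Networks of polynomial size suffice against procedures that see only weights and activations. Finally, the usual practice of reusing all samples at every layer can require order $Ld^3$ samples when the solver is near-optimal and refits its weights.

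## 1. Introduction

Large language models are usually pruned one layer at a time. SparseGPT (Frantar & Alistarh, 2023), Wanda (Sun et al., 2023) and mAIHT (Wen et al., 2025) pass a small calibration set through the pruned part of the model and then solve a sparse regression problem for the next layer. Experiments show that the result depends on the calibration set (Williams & Aletras, 2024) and that reconstruction can overfit it (Shin et al., 2024).

Wen et al. (2025) study this issue through the population risk. For one layer with bounded, independent inputs and a restricted isometry condition, they bound the risk by a constant multiple of the optimum plus vanishing terms. In the pipeline of their Section 4.1, however, independence is guaranteed only at the first layer. Each later activation is computed with weights fitted to all the samples. Related theory for quantization bounds the error of particular algorithms and its propagation through the layers (Zhang et al., 2023; Guo, 2026). We ask how much calibration data *any* method needs to obtain a constant-factor population guarantee at every layer.

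This is a problem of adaptive data analysis. There, noise addition answers $k$ adaptive scalar queries from $\widetilde O(\sqrt k)$ samples (Dwork et al., 2015; Bassily et al., 2016). Fingerprinting codes give lower bounds (Hardt & Ullman, 2014), including a matching one (Steinke & Ullman, 2015).

Two features of pruning prevent a direct use of those lower bounds. First, they give the adversary secret knowledge of the distribution, whereas a pruner can read the whole network in advance. The bounds of Elder (2016) and Nissim et al. (2023) remove this secret, but restrict the form or the running time of the mechanism. Second, the pruning risk is a sum over a whole matrix, so a near-optimal pruner may be wrong on a constant fraction of the entries in every layer.

Our results concern the model of Section 2, with bounded activations, a fixed ridge and a fixed approximation factor.

1. We prove that every procedure needs $\widetilde\Omega(\min\{dL,d^{3/2}\sqrt L\})$ samples on one fixed, known network with exponentially long inputs. This is our main result. Its central step uses logarithmically many pruning problems to turn accuracy on average into accuracy on every subpopulation. For procedures that see only weights and activations, the bound holds on networks of polynomial size.
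2. We match this bound up to logarithmic factors with two protocols that can be combined with any layer solver. Neither needs an isometry condition to transfer the solver's guarantee to the population.
3. We show that full reuse, with a near-optimal solver that refits its weights, has worst-case complexity $\widetilde\Theta(Ld^3)$ over networks with polynomially bounded weights and Lipschitz constants. Below this level, the pruned network can have almost no output error on the calibration set and almost total error on new inputs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\mathbb 1$ for an all-ones matrix. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_0$ denote the spectral norm, the Frobenius norm and the number of nonzero entries. The semidefinite order is $\preceq$, and $\operatorname{sign}(0)=1$. A tilde hides powers of $\log(dL)$.

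## 2. Method and Algorithm

### 2.1. Model formulation

A *network* of depth $L$ and width $d$ consists of dense matrices $\widehat W_1,\dots,\widehat W_L$ with at most $d$ rows and columns, budgets $\kappa_1,\dots,\kappa_L$, and measurable maps $\phi_1,\dots,\phi_L$. With weights $W_1,\dots,W_L$ and input $z$, it computes

$$x_\ell=\phi_\ell(z,y_1,\dots,y_{\ell-1}),\qquad y_\ell=W_\ell^{T}x_\ell .$$

The maps $\phi_\ell$ stand for everything that is not pruned, such as nonlinearities, attention and residual connections. We assume only that $\|\phi_\ell\|_2^2\le d$ everywhere. This is the boundedness assumption of Wen et al. with a fixed scale.

Fix a ridge $\mu\in(0,1]$, as in their stabilized objective (5). For an input distribution $P$, define

$$H_\ell=\mathbb E_{z\sim P}[x_\ell x_\ell^T]+\mu I,\qquad R_\ell(W;H)=\operatorname{Tr}\big((W-\widehat W_\ell)^TH(W-\widehat W_\ell)\big).$$

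The expectation is over a new input, with the pruned weights $W_1,\dots,W_{\ell-1}$ held fixed. Thus $H_\ell$ describes the inputs that layer $\ell$ will actually receive.

**Definition 2.1.** A matrix $W$ is *$C$-optimal for $H$* at layer $\ell$ if $\|W\|_0\le\kappa_\ell$ and

$$R_\ell(W;H)\le C\min_{\|V\|_0\le\kappa_\ell}R_\ell(V;H).$$

A pruned network is *$C$-accurate* if every $W_\ell$ is $C$-optimal for $H_\ell$.

**Definition 2.2.** A *procedure* is any randomized map from independent samples $z_1,\dots,z_n\sim P$ to weights $W_1,\dots,W_L$. It may depend on the whole network, but not on $P$. Let $n^*(d,L)$ be the least $n$ such that every network has a procedure that is $C$-accurate with probability at least $3/4$ for every $P$.

### 2.2. Calibration protocols

A *$C_0$-solver* takes a positive definite matrix $G$ and returns a matrix that is $C_0$-optimal for $G$. It is *refitting* if its output minimizes $R_\ell(\cdot;G)$ on its own support. Exact minimizers have this last property, as do the fixed points of iterative hard thresholding.

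**Algorithm 1** Sequential pruning with three calibration protocols

> **Input:** samples $z_1,\dots,z_n$, a solver, and a noise level $\sigma$.
>
> **For** $\ell=1,\dots,L$:
>
> 1. Compute the activations $x_\ell(z_k)$ using $W_1,\dots,W_{\ell-1}$. Let $\widehat\Sigma_\ell=\frac1n\sum_kx_\ell(z_k)x_\ell(z_k)^T$.
> 2. Form $G_\ell$ according to the chosen protocol.
>    - *Full reuse:* $G_\ell=\widehat\Sigma_\ell+\mu I$.
>    - *Splitting:* as in full reuse, but average only over the $\ell$-th of $L$ disjoint batches of size $\lfloor n/L\rfloor$.
>    - *Noisy reuse:* let $Y_\ell=\widehat\Sigma_\ell+\sigma N_\ell$, where $N_\ell$ has new independent $N(0,1)$ entries, and let $G_\ell=\frac12(Y_\ell+Y_\ell^T)+\mu I$.
> 3. Let $W_\ell$ be the solver's output on $G_\ell$. If $G_\ell$ is not positive definite, let $W_\ell=0$.

Full reuse is the protocol of the pruners cited above. The other two are standard tools of adaptive data analysis and private covariance estimation (Dwork et al., 2014; 2015).

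## 3. Theoretical Analysis

### 3.1. Upper bounds

**Theorem 3.1** (Splitting and noisy reuse)**.** *Let $\varepsilon,\delta\in(0,1)$, and run Algorithm 1 with a $C_0$-solver. For every network and every $P$, the output is $C_0\frac{1+\varepsilon}{1-\varepsilon}$-accurate with probability at least $1-\delta$ in each of the following cases.*

1. *The protocol is splitting, and $n\ge L\lceil 3(1+d/\mu)\varepsilon^{-2}\log(2dL/\delta)\rceil$.*
2. *The protocol is noisy reuse with $\sigma=\varepsilon\mu/(2\chi)$, where $\chi=2\sqrt d+\sqrt{2\log(2L/\delta)}$, and*

$$n\ge\frac{16\,d\chi}{\varepsilon^2\mu}\sqrt{L\log\frac{8d}{\delta\varepsilon\mu}}.$$

### 3.2. Lower bounds

**Theorem 3.2** (Lower bound for all procedures)**.** *Fix $C\ge1$ and $\mu\in(0,1]$. There are $c,d_0>0$, depending only on $C$ and $\mu$, with the following property. For all $d\ge d_0$ and $L\ge1$ there is a network, with 50% sparsity in every layer, such that whenever*

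$$n\le c\min\Big\{\frac{dL}{\log d},\ \frac{d^{3/2}\sqrt L}{\log^2d}\Big\},$$

*every procedure is $C$-accurate with probability at most $1/10$ for some $P$.*

Applying Theorem 3.1 with an exact solver, $\varepsilon=(C-1)/(C+1)$ and $\delta=1/4$ gives the matching upper bound.

**Corollary 3.3.** *For fixed $C>1$ and $\mu\in(0,1]$, and all $d\ge d_0$ and $L\ge1$,*

$$n^*(d,L)=\widetilde\Theta\big(\min\{dL,\ d^{3/2}\sqrt L\}\big).$$

In particular, when depth is at most width, giving each layer its own batch is worst-case optimal up to logarithms. Reading later layers, making several passes and optimizing the layers jointly cannot improve this rate.

The inputs in Theorem 3.2 have length $e^{O(dL)}$, and our constant $c$ is exponentially small in $C$. A simpler construction covers the procedures in common use. Call a procedure *forward* if it chooses $W_1,W_2,\dots$ in order, and $W_\ell$ depends only on the dense matrices, the budgets, its own randomness, and the calibration activations of layers $1,\dots,\ell$ under the weights already chosen. All three protocols of Algorithm 1 are forward.

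**Theorem 3.4** (Lower bound on small networks)**.** *Fix $C\ge1$ and $\mu\in(0,1]$. There are $c,d_0>0$, depending only on $C$ and $\mu$, such that the following holds for $d\ge d_0$, $L\ge1$ and*

$$n\le c\min\big\{dL,\ d^{3/2}\sqrt{L/\log d}\big\}.$$

*For every forward procedure, there are a network and a distribution on which it is $C$-accurate with probability at most $1/10$. The network has 50% sparsity and inputs of length $O(dL)$. One pass through it takes $O(Ld^2)$ arithmetic operations and comparisons.*

### 3.3. The cost of full reuse

For $\Lambda\ge1$, call a network *$\Lambda$-regular* if $\|\widehat W_\ell\|_F\le\Lambda$ for all $\ell$, and every $x_\ell(z)$ is a $\Lambda$-Lipschitz function of the earlier weights, measured in the maximum-entry norm. The *relative output error* is the mean squared difference between the pruned and dense values of $y_L$, divided by the mean square of the dense value.

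**Theorem 3.5** (Full reuse)**.** *Fix $C_0\ge1$ and $\mu\in(0,1]$.*

1. *Let $K\ge\max\{400,5C_0\}$. There are $c,d_0>0$, depending only on $K$ and $\mu$, such that the following holds for $d\ge d_0$, $L\ge2$ and $d/\mu\le n\le cLd^3$. There are an $Ld^4$-regular network and a distribution on which full reuse with any refitting $C_0$-solver has, with probability at least $9/10$,*
   - *relative output error at most $3C_0/K$ on the calibration set;*
   - *relative output error at least $1-1/K$ on the population;*
   - *a last layer that is not $(K/3)$-optimal for $H_L$.*
2. *There is a universal constant $K_1$ such that, for $\varepsilon,\delta\in(0,1)$, full reuse with a $C_0$-solver is $C_0\frac{1+\varepsilon}{1-\varepsilon}$-accurate with probability at least $1-\delta$ on every $\Lambda$-regular network, provided that*

$$n\ge\frac{K_1d}{\mu\varepsilon^2}\Big(Ld^2\log\frac{2C_0\Lambda d}{\varepsilon\mu}+\log\frac1\delta\Big).$$

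For $2\le L\le d$, full reuse can therefore require $\widetilde\Omega(d^2)$ times as many samples as splitting, even if every layer problem is solved exactly.

*Remark 3.6.* The proof of Theorem 3.1 applies to any feasible set of matrices. The proofs of Theorems 3.2 and 3.4 need only that feasible matrices are at least half zero, and that every matrix supported on a designated half of the rows is feasible. With $m$ even in Appendix C and the rows interleaved, the 2:4 pattern has both properties. Corollary 3.3 thus also holds for 2:4 sparsity.

## 4. Conclusion

For bounded activations and a fixed ridge, constant-factor population accuracy at every layer costs $\widetilde\Theta(\min\{dL,d^{3/2}\sqrt L\})$ calibration samples in the worst case. Simple changes to the calibration protocol attain this rate, while full reuse does not.

The hard networks are constructed for this purpose. We report no experiments and do not claim that trained language models behave like them. We also leave open the exact logarithmic factors and the optimal dependence on $C$ as $C\to1$.

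## A. Properties of the Layer Objective

### A.1. Forcing the mask

**Lemma A.1.** *Let $2m\le d$, $q\le d$ and $M=2d\sqrt{C/\mu}$. Let*

$$\widehat W=\begin{pmatrix}M\mathbb 1\\ E\end{pmatrix}\in\mathbb R^{2m\times q},\qquad \|E\|_F^2\le m,$$

*where both blocks are $m\times q$, and let the budget be $mq$. If $\mu I\preceq H\preceq(d+\mu)I$, then every matrix that is $C$-optimal for $H$ has support exactly the upper block.*

*Proof.* Deleting $E$ gives risk at most $(d+\mu)m\le d^2$. A zero in the upper block gives risk at least $\mu M^2=4Cd^2$. So a $C$-optimal matrix has no zero in the upper block, and that block uses the entire budget. □

Both $H_\ell$ and the full-reuse matrix $G_\ell$ satisfy this hypothesis.

### A.2. Two regression layers

Let $A>0$ satisfy $2mA^2\le d$, and put $\nu=\mu/A^2$. Inputs will carry a *group* $i\in[m]$. We use two instances of Lemma A.1. A semicolon denotes vertical stacking.

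**Wide layer.** Take $q=m$ and $E=I_m$. The activation is $A(\sqrt m\,e_i;\,b)$ with $b\in\{\pm1\}^m$ if the input is active, and $0$ otherwise. For $W=(M\mathbb 1+\beta/\sqrt m;\,0)$, where $\beta$ has rows $\beta_i$, the risk is

$$A^2\Big(\mathbb E\big[\mathbf 1_{\rm active}\|\beta_i-b\|_2^2\big]+\frac\nu m\|\beta\|_F^2+\nu m\Big).\tag{1}$$

An active input has outputs $y_j=A(\sqrt mM+\beta_{ij})$, from which the next map reads $\beta_i$.

**Narrow layer.** Take $q=1$ and $E=e_1$. The activation is $A\sqrt{m\omega}\,(e_i;\,\xi e_1)$, with a weight $\omega\in[0,1]$ and a target $\xi\in\{0,1\}$. For $W=(M\mathbb 1+\beta;\,0)$ and a uniformly distributed group, the risk is

$$A^2\Big(\sum_{i=1}^m\mathbb E\big[\omega(\beta_i-\xi)^2\mid i\big]+\nu\|\beta\|_2^2+\nu\Big).\tag{2}$$

If $\omega>0$, the next map reads $\beta_i$ from $y=A\sqrt{m\omega}\,(M+\beta_i)$.

In both layers the squared norm of the activation is at most $2mA^2\le d$. For an arbitrary $W$, we define $\beta$ from its upper block, and the network applies the same reading formulas. The value read is correct whenever the lower block vanishes.

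## B. Proof of Upper Bounds

### B.1. Technical lemmas

**Lemma B.1.** *Suppose that*

$$(1-\varepsilon)H\preceq G\preceq(1+\varepsilon)H.\tag{3}$$

*Then every matrix that is $C_0$-optimal for $G$ is $C_0\frac{1+\varepsilon}{1-\varepsilon}$-optimal for $H$.*

*Proof.* For every $V$, $R_\ell(V;G)$ lies between $(1-\varepsilon)R_\ell(V;H)$ and $(1+\varepsilon)R_\ell(V;H)$. □

**Lemma B.2.** *Let $x_1,\dots,x_n$ be i.i.d., of dimension at most $d$, with $\|x_k\|_2^2\le d$. Put $H=\mathbb E x_1x_1^T+\mu I$ and $G=\frac1n\sum_kx_kx_k^T+\mu I$. For $\varepsilon\in(0,1)$, (3) fails with probability at most $2d\exp\big(-n\varepsilon^2/(3(1+d/\mu))\big)$.*

*Proof.* The matrix Chernoff inequality (Tropp, 2012) states that the average of $n$ i.i.d. positive semidefinite matrices of order at most $d$, with mean $I$ and norm at most $B$, differs from $I$ by more than $\varepsilon$ in norm with probability at most $2de^{-n\varepsilon^2/(3B)}$. Apply it to $H^{-1/2}(x_kx_k^T+\mu I)H^{-1/2}$, with $B=1+d/\mu$. □

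### B.2. Proof of Theorem 3.1

By Lemma B.1, it suffices to prove (3) at every layer. We condition on the solver's randomness throughout.

(1) Batch $\ell$ is independent of $W_1,\dots,W_{\ell-1}$. Apply Lemma B.2 conditionally on these weights and take a union bound over $\ell$.

(2) We adapt the posterior argument of Jung et al. (2020) to the semidefinite order. Put

$$\eta=\varepsilon/2,\qquad \delta'=\frac{\delta\eta\mu}{4d},\qquad r^2=\frac{2Ld^2}{(n\sigma)^2}.$$

The assumption on $n$ says that $r^2\le\eta^2/(8\log(1/\delta'))$. In particular, $r^2\le\eta$. The transcript $Y=(Y_1,\dots,Y_L)$ determines all the weights.

*Stability.* Consider two samples that differ only in $z_1$. Under the first, the log-likelihood ratio of the transcripts is

$$\sum_\ell\Big(\langle N_\ell,\Delta_\ell\rangle+\tfrac12\|\Delta_\ell\|_F^2\Big),\qquad \Delta_\ell=(\widehat\Sigma_\ell-\widehat\Sigma_\ell')/\sigma .$$

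Both Gram matrices are computed with the weights determined by $Y_1,\dots,Y_{\ell-1}$. Hence $\Delta_\ell$ is fixed before $N_\ell$ is drawn, and $\sum_\ell\|\Delta_\ell\|_F^2\le r^2$. It follows that

$$\mathbb E\exp\Big(\lambda\sum_\ell\langle N_\ell,\Delta_\ell\rangle\Big)\le e^{\lambda^2r^2/2}\qquad(\lambda\in\mathbb R).$$

So the log-likelihood ratio exceeds $\eta$ with probability at most $e^{-\eta^2/(8r^2)}\le\delta'$. Every transcript event therefore has probability under one sample at most $e^\eta$ times its probability under the other, plus $\delta'$.

*The law of one sample given the transcript.* Running the algorithm with $z_1$ replaced by an independent copy gives a transcript independent of $z_1$. The same two-sided comparison thus holds between the joint law of $(z_1,Y)$ and the product of its marginals.

Let $f(z,Y)$ be the density of the joint law with respect to the product. It exists because the transcript has a positive density under every sample. Applying the comparison to $\{f>e^\eta\}$ and $\{f<e^{-\eta}\}$ gives $\mathbb E\Gamma\le2\delta'$, where

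$$\Gamma(Y)=\int\big[(f-e^\eta)_++(e^{-\eta}-f)_+\big]\,dP(z).$$

By Markov's inequality, $d\Gamma\le\eta\mu$ with probability at least $1-\delta/2$. By symmetry of the samples, $\mathbb E[\widehat\Sigma_\ell\mid Y]=\int x_\ell x_\ell^Tf\,dP$. Write $\Sigma_\ell=H_\ell-\mu I$. Since $0\preceq x_\ell x_\ell^T\preceq dI$, on this event we have, for every $\ell$,

$$e^{-\eta}\Sigma_\ell-\eta\mu I\preceq\mathbb E[\widehat\Sigma_\ell\mid Y]\preceq e^{\eta}\Sigma_\ell+\eta\mu I.\tag{4}$$

*The noise.* We have $Y_\ell=\mathbb E[\widehat\Sigma_\ell\mid Y]+\sigma\bar N_\ell$, where $\bar N_\ell=\mathbb E[N_\ell\mid Y]$. Jensen's inequality, Gaussian concentration and the bound $\mathbb E\|N_\ell\|\le2\sqrt d$ (Davidson & Szarek, 2001) give

$$\mathbb Ee^{\lambda\|\bar N_\ell\|}\le\mathbb Ee^{\lambda\|N_\ell\|}\le e^{2\lambda\sqrt d+\lambda^2/2}\qquad(\lambda\ge0).$$

So, with probability at least $1-\delta/2$, $\sigma\|\bar N_\ell\|\le\sigma\chi=\eta\mu$ for all $\ell$. Together with (4), this gives

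$$e^{-\eta}\Sigma_\ell+(1-2\eta)\mu I\preceq G_\ell\preceq e^\eta\Sigma_\ell+(1+2\eta)\mu I.$$

Since $e^\eta\le1+2\eta$ and $e^{-\eta}\ge1-2\eta$, (3) follows. □

## C. Proof of Lower Bounds

The idea of scoring inputs by their correlation with past answers, and discarding those with high scores, comes from fingerprinting codes (Tardos, 2003; Hardt & Ullman, 2014; Steinke & Ullman, 2015). Conjugate priors were used in fingerprinting arguments by Steinke & Ullman (2017) and Narayanan (2023).

Our network is public, so it cannot store the population mean of the score. We instead force the pruner to report that mean approximately in every group (Lemma C.3). We also build the discarding rule into the input distribution, so that reading the raw samples does not help the pruner.

### C.1. Technical lemmas

Let $\pi_\alpha$ be the distribution on $(-1,1)$ with density proportional to $(1-\theta^2)^{\alpha-1}$.

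**Lemma C.1.** *If $\theta\sim\pi_\alpha$, then $\mathbb E(1-\theta^2)\le2\alpha$. Given $N$ independent signs with mean $\theta$ and sum $S$, the posterior mean $\bar\theta$ satisfies*

$$S-N\bar\theta=2\alpha\bar\theta.\tag{5}$$

*Proof.* The variable $(1+\theta)/2$ is $\mathrm{Beta}(\alpha,\alpha)$, so $\mathbb E\theta^2=1/(1+2\alpha)$. Its posterior is $\mathrm{Beta}(\alpha+\frac{N+S}2,\alpha+\frac{N-S}2)$, so $\bar\theta=S/(N+2\alpha)$. □

**Lemma C.2** (Maximal Azuma–Hoeffding inequality)**.** *Consider a martingale starting at $0$ with $N$ increments, each lying conditionally in an interval of length $2$. The probability that its absolute value ever exceeds $\tau$ is at most $2e^{-\tau^2/(2N)}$.*

Both proofs below use the layers of Appendix A with

$$\nu=\frac1{60C},\qquad A^2=\frac\mu\nu,\qquad m=\Big\lfloor\frac d{2\max\{1,A^2\}}\Big\rfloor,\qquad \rho=\frac\nu m,\qquad \tau=\sqrt{2mT\log(2/\rho)},$$

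where $T\ge1$ is the number of rounds. For $N=mT$, the bound in Lemma C.2 equals $\rho$. We take $d_0$ large enough that $m\ge32\log(2m/\nu)$, which gives $\tau\le Tm/4$.

### C.2. Proof of Theorem 3.2

Set

$$J=\lceil\log_4(2m)\rceil,\qquad T=\Big\lceil\frac L{J+1}\Big\rceil,\qquad D=2J\tau+m,\qquad \alpha=\tfrac12e^{-5/\nu}.$$

**Step 1: the distributions.** For each group $i\in[m]$, take a rooted tree of depth $T-1$. The children of a node are labelled by the pairs $(s,\gamma)\in\{\pm1\}^m\times\{\pm1\}$. Give every node $h$ a vector $\theta_h\in(-1,1)^m$, with all coordinates drawn independently from $\pi_\alpha$.

To draw $z\sim P_\theta$, choose $i$ uniformly. For every node $h$ of tree $i$, draw $b_h\in\{\pm1\}^m$ with mean $\theta_h$, all coordinates being independent. Along a path $h_0,h_1,\dots$ from the root, with labels $(s_1,\gamma_1),(s_2,\gamma_2),\dots$, define

$$u_t=\sum_{r=1}^t\langle s_r,b_{h_{r-1}}\rangle,\qquad a_t=\sum_{r=1}^t\langle s_r,\theta_{h_{r-1}}\rangle,\qquad c_t=m\sum_{r=1}^t\gamma_r.$$

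These are the *score*, its *true center* and its *reported center*. The input is *alive* at $h_t$ if $|u_r-c_r|\le D+\tau$ for every $r\le t$. The input $z$ records $i$, the vector $b_h$ at each node where it is alive, and $0$ at every other node.

Being alive at $h$ is determined by the recorded vectors at the strict ancestors of $h$, through a rule that does not involve $\theta$. Revealing the nodes in order of depth shows that every possible $z$ has probability

$$P_\theta(z)=\frac1m\prod_{h\text{ alive}}\ \prod_{j=1}^m\frac{1+\theta_{hj}b_{hj}}2.$$

Given the entire calibration set, the coordinates $\theta_{hj}$ are therefore independent. Each satisfies (5), with $N$ and $S$ computed from the calibration inputs alive at $h$.

**Step 2: the network.** An input starts at the root of its tree. In round $t\in[T]$ it is at a node $h_{t-1}$. If it is not alive there, all its remaining activations are zero. Otherwise the network does the following.

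1. It feeds $b_{h_{t-1}}$ to a wide layer, reads $\beta_i$, sets $s_t=\operatorname{sign}(\beta_i)$ and computes $u_t$. If $t=T$, it stops.
2. It sets $v=u_t-c_{t-1}$ and $\gamma^0=1$. For $r=1,\dots,J$, it feeds a narrow layer with

$$\omega=\begin{cases}1,&|v|>(2r-1)\tau,\\ \nu,&\text{otherwise,}\end{cases}\qquad \xi=\mathbf 1\{\gamma^{r-1}v<-(2r-1)\tau\}.$$

   It reads $\beta_i$ and sets $\gamma^r=-\gamma^{r-1}$ if $\beta_i>1/2$, and $\gamma^r=\gamma^{r-1}$ otherwise.

3. It sets $\gamma_t=\gamma^J$ and moves to the child labelled $(s_t,\gamma_t)$.

This uses $(T-1)(J+1)+1\le L$ layers. Any remaining layers are wide layers with zero input. The network depends on neither $\theta$ nor the procedure.

Fix a procedure. Applying the rules above to the upper blocks of its output defines $s_t$, $\gamma^r$ and $\gamma_t$ for each group. It thus defines one *selected path* in each tree. These objects are functions of the calibration set and the procedure's randomness. We add a subscript $i$ when the group matters, and write $\theta_{t,i}$ for the parameter used in round $t$.

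If the output is $C$-accurate, all its lower blocks vanish by Lemma A.1. Every input then follows the selected path of its group for as long as it is alive.

**Step 3: two likely events.** Let $\mathcal E_1$ be the event that every choice of one root-to-leaf path in each tree satisfies

$$\sum_{t,i,j}(1-\theta_{t,i,j}^2)\le\nu Tm^2.\tag{6}$$

Put $\lambda=5/\nu$. By convexity and Lemma C.1, $\mathbb Ee^{\lambda(1-\theta^2)}\le1+2\alpha e^\lambda=2$. A fixed choice of paths therefore violates (6) with probability at most $(2e^{-5})^{Tm^2}$. There are $2^{(m+1)(T-1)m}\le4^{Tm^2}$ choices, so $\mathbb P(\mathcal E_1^c)\le8e^{-5}<0.06$.

Define $\bar a_{t,i}$ like $a_{t,i}$ on the selected path, with posterior means in place of the parameters. Let $\mathcal E_2$ be the event that

$$|a_{t,i}-\bar a_{t,i}|\le\tau\quad\text{for all }t\le T,\ i\le m.\tag{7}$$

Condition on the calibration set and the procedure's randomness. The selected paths and signs are then fixed, and the parameters are independent. Lemma C.2 gives $\mathbb P(\mathcal E_2^c)\le m\rho\le1/60$.

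In Steps 4–6 we fix an outcome in $\mathcal E_1\cap\mathcal E_2$ for which the output is $C$-accurate, and derive a lower bound on $n$.

**Step 4: every reported center is accurate.** Call a new input of group $i$ *typical* if its underlying vectors $b_h$ satisfy $|u_t-a_{t,i}|\le\tau$ for all $t\le T$ on the selected path. By Lemma C.2, this has probability at least $1-\rho$ in each group.

**Lemma C.3.** *For every $0\le t\le T-1$ and every group $i$, we have $|c_{t,i}-a_{t,i}|\le D$. Consequently, typical inputs are alive along the whole selected path.*

*Proof.* We use induction on $t$. The case $t=0$ is immediate. Suppose the claim holds through $t-1$, so that typical inputs take part in round $t$. Put $g_i=a_{t,i}-c_{t-1,i}$. Then $|g_i|\le D+m$, and typical inputs have $|v-g_i|\le\tau$. Define

$$\mathcal B_r=\{i:\gamma_i^rg_i<-2r\tau\},\qquad 0\le r\le J.$$

These are the groups whose current bit is wrong by a margin $2r\tau$. We show that the sets shrink geometrically.

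First we bound the optimal risk of the $r$-th narrow layer, by taking $\beta$ in (2) to be the indicator vector of $\mathcal B_{r-1}$.

- If $i\notin\mathcal B_{r-1}$, a typical input has $\gamma_i^{r-1}v\ge-(2r-1)\tau$. Thus $\xi=0$, and its loss is zero.
- If $i\in\mathcal B_{r-1}$, a typical input has $\gamma_i^{r-1}v<\tau\le(2r-1)\tau$. Either $\omega=\nu$, or $\omega=1$ and $\xi=1$. Its loss is at most $\nu$.
- Any other input has loss at most $1$.

The optimal risk, divided by $A^2$, is therefore at most

$$\rho m+\nu|\mathcal B_{r-1}|+\nu|\mathcal B_{r-1}|+\nu=2\nu(|\mathcal B_{r-1}|+1).$$

Now consider the vector $\beta$ that the procedure chose. If $i\in\mathcal B_r$, every typical input of group $i$ has $\gamma_i^rv<-(2r-1)\tau$, so $\omega=1$. If the bit was flipped at stage $r$, then $\beta_i>1/2$ and $\xi=0$. If it was not, then $\beta_i\le1/2$ and $\xi=1$. In either case group $i$ contributes at least $(1-\rho)/4$ to the sum in (2).

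By $C$-optimality and $\rho\le1/60$,

$$|\mathcal B_r|\le\frac{8C\nu}{1-\rho}\big(|\mathcal B_{r-1}|+1\big)\le\frac{|\mathcal B_{r-1}|+1}4.$$

Hence $|\mathcal B_J|\le4^{-J}m+1/3<1$. Thus $\gamma_{t,i}g_i\ge-2J\tau$ for every group.

Finally, $a_{t,i}-c_{t,i}=g_i-m\gamma_{t,i}$. If $\gamma_{t,i}g_i\ge0$, its absolute value is at most $\max\{|g_i|-m,\,m\}\le D$. Otherwise $|g_i|\le2J\tau$, and its absolute value is at most $2J\tau+m=D$. □

**Step 5: the true centers grow linearly.** Consider the wide layer of round $t$. In each group, a new input is alive with probability at least $1-\rho$, independently of its vector $b$ for that round.

If $b_j\ne s_{t,i,j}$, then $(\beta_{ij}-b_j)^2\ge1$. This happens with probability $(1-s_{t,i,j}\theta_{t,i,j})/2$. Comparing with the feasible choice $\beta_{ij}=\theta_{t,i,j}$ in (1) gives

$$\frac{1-\rho}{2m}\sum_{i,j}(1-s_{t,i,j}\theta_{t,i,j})\le C\Big(\frac1m\sum_{i,j}(1-\theta_{t,i,j}^2)+2\nu m\Big).$$

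Summing over $t$ and using (6), we obtain

$$\sum_ia_{T,i}\ge\Big(1-\frac{6C\nu}{1-\rho}\Big)Tm^2\ge\frac34Tm^2.\tag{8}$$

**Step 6: counting the samples.** Let calibration input $z_k$ have group $i_k$. Suppose it is alive at exactly the first $t_k$ nodes of that group's selected path, where $1\le t_k\le T$.

Apply (5) at every coordinate of every selected node, multiply by the selected sign, and sum. By (7), (8) and $\tau\le Tm/4$,

$$\sum_{k=1}^n\big(u_{t_k}(z_k)-\bar a_{t_k,i_k}\big)=2\alpha\sum_i\bar a_{T,i}\ge2\alpha\Big(\frac34Tm^2-m\tau\Big)\ge\alpha Tm^2.\tag{9}$$

At time $t_k-1$, the score of $z_k$ is within $D+\tau$ of the reported center, because $z_k$ is alive. That center is within $D$ of the true center by Lemma C.3, and the true center is within $\tau$ of $\bar a_{t_k-1,i_k}$ by (7). The last round adds at most $2m$ to the difference. Each summand in (9) is therefore at most $2D+2\tau+2m$. It follows that

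$$n\ge\frac{\alpha Tm^2}{(4J+2)\tau+4m}.\tag{10}$$

We have $m=\Theta(d)$, $J=\Theta(\log d)$, $\tau=O(\sqrt{mT\log d})$ and $T\ge L/(J+1)$. For small enough $c$, the right side of (10) exceeds the threshold in the theorem.

Below that threshold, a $C$-accurate output is thus possible only outside $\mathcal E_1\cap\mathcal E_2$. This has probability less than $0.06+1/60<1/10$, averaged over $\theta$. Some fixed $P_\theta$ therefore has the stated property. □

### C.3. Proof of Theorem 3.4

Take $T=L$ and $\alpha=\nu/40$. Draw vectors $\theta_{t,i}\in(-1,1)^m$, for $t\in[L]$ and $i\in[m]$, with independent $\pi_\alpha$ coordinates. Store them in the maps $\phi_\ell$.

An input consists of a uniform group $i$ and independent uniform variables $U_{tj}\in[-1,1]$. Put $b_{tj}=\operatorname{sign}(\theta_{t,i,j}-U_{tj})$, which has mean $\theta_{t,i,j}$. Layer $t$ is a wide layer that is fed $b_t$ on alive inputs.

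The network now computes both $u_t$ and $a_t$ itself. An input is alive in round $t$ if $|u_r-a_r|\le\tau$ for all $r<t$. The network has the stated size, and typical inputs are always alive.

By Markov's inequality, (6) fails with probability at most $2\alpha/\nu=1/20$.

Let $\mathcal F_t$ be generated by the procedure's randomness, the calibration groups, all parameters and uniform variables of rounds before $t$, and the calibration activations of layer $t$. These $\sigma$-fields increase with $t$. The set of inputs alive in round $t$ is determined by the earlier rounds. Given $\mathcal F_t$, the coordinates of the $\theta_{t,i}$ are therefore independent, and their conditional means satisfy (5).

Define $\bar a_{t,i}$ using these conditional means. Since the procedure is forward, $s_{t,i}$ is $\mathcal F_t$-measurable. Revealing the coordinates of $\theta_{t,i}$ one at a time and applying Lemma C.2 shows that (7) fails with probability at most $m\rho\le1/60$.

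If (6) and (7) hold and the output is $C$-accurate, then (8) and (9) follow exactly as before. Each summand in (9) is now at most $2\tau+2m$, so

$$n\ge\frac{\alpha Lm^2}{2\tau+2m}.$$

For small enough $c$, this exceeds the stated threshold. Averaging over $\theta$ gives a fixed network on which the success probability is at most $1/20+1/60<1/10$. □

## D. Proof of Theorem 3.5

### D.1. The lower bound

The network adds up many small sampling errors, as in the attacks on empirical means of Dwork et al. (2015) and Blum & Hardt (2015). It uses the sum to recognize its own calibration inputs.

**Construction.** Put

$$A=1,\quad m=\lfloor d/2\rfloor,\quad Q=(L-1)m,\quad p=\frac{K\mu}d,\quad \lambda=\frac{n\mu}m,\quad \zeta=\frac{np}{mQ}.$$

Take $d_0\ge34K^2$. Choose $c\le1$ so that $n\le cLd^3$ implies $\zeta\le1/(2300K)$.

An input is active with probability $p$. Otherwise all its activations are zero. An active input has a uniform group $i$ and a uniform vector $b=(b_1,\dots,b_{L-1})\in\{\pm1\}^Q$. For $t<L$, layer $t$ is a wide layer fed $b_t$, with $C=C_0$ in Lemma A.1. From the rows $\beta_i^{(t)}$ that it reads, the network computes

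$$u=\frac{1+\lambda}Q\sum_{t<L}\langle\beta_i^{(t)},b_t\rangle,\qquad f=\min\{1,\max\{0,8u-1\}\}.$$

On active inputs, the last activation is $x_L=\sqrt d\,(f,1-f)^T$. We take $\widehat W_L=(1,1)^T$ and budget $1$. The dense output is then $\sqrt d$ on every active input, whatever the value of $f$.

Only $x_L$ depends on earlier weights, with Lipschitz constant at most $16\sqrt{2d}\,m(1+\lambda)$. Also $\|\widehat W_t\|_F\le mM+\sqrt m$. The network is therefore $Ld^4$-regular once $d_0$ is large enough.

**Recognizing the calibration set.** Let $n_i$ be the number of active calibration inputs in group $i$. By Lemma A.1, refitting minimizes the empirical version of (1). Thus $\beta_i^{(t)}$ is the sum of their vectors $b_t$, divided by $n_i+\lambda$. For an active input $z$ of group $i$,

$$u(z)=\frac{1+\lambda}{n_i+\lambda}\sum_{k\text{ active in group }i}\frac{\langle b(z_k),b(z)\rangle}Q.$$

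Suppose $z$ is an active calibration input. Its own term in the sum equals $1$, and the other terms have a sum with second moment at most $\zeta$. The prefactor is at least $1/2$ unless $n_i-1>\lambda$, which has probability at most $p/\mu=K/d$. Hence $f(z)\ne1$ with probability at most $K/d+4\zeta$.

Suppose instead that $z$ is a new active input. The whole sum has second moment $\zeta$, and the prefactor is at most $1$ whenever the sum is nonempty. Hence $f(z)\ne0$ with probability at most $64\zeta$, averaged over the calibration set.

Since $np\ge K$, Chebyshev's and Markov's inequalities show that the following three statements hold together, except with probability at most $16/K+K^2/d+68K\zeta\le1/10$.

- At least $3np/4$ calibration inputs are active.
- At most $np/K$ of them have $f\ne1$.
- A new active input has $f\ne0$ with conditional probability at most $1/K$.

**The last layer.** On this event, $(1,0)^T$ has empirical objective at most $dp/K+\mu=2\mu$. Any vector with first entry zero has objective at least $dp(3/4-1/K)\ge K\mu/2>2C_0\mu$. The solver therefore keeps the first entry and deletes the second.

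On the calibration set, the mean squared output error is at most $2C_0\mu$, and the dense output has mean square at least $3K\mu/4$. The relative error is at most $3C_0/K$.

On a new active input with $f=0$, the pruned output is zero. The relative population error is therefore at least $1-1/K$, and $R_L(W_L;H_L)\ge(K-1)\mu$. The feasible vector $(0,1)^T$ has population risk at most $dp/K+\mu=2\mu$. Since $(K-1)/2>K/3$, the last layer is not $(K/3)$-optimal. □

### D.2. The upper bound

Comparing the solver's output with the zero matrix gives $\mu\|W_\ell-\widehat W_\ell\|_F^2\le C_0(d+\mu)\Lambda^2$. All pruned entries therefore have absolute value at most $\Lambda(1+\sqrt{2C_0d/\mu})$.

Cover this interval by a grid of spacing $\varepsilon\mu/(16\Lambda\sqrt d)$. There are at most $Ld^2$ entries, so the number of weight configurations on the grid has logarithm

$$O\Big(Ld^2\log\frac{2C_0\Lambda d}{\varepsilon\mu}\Big).$$

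By Lemma B.2 and a union bound, with probability at least $1-\delta$, (3) holds with $\varepsilon/2$ for every layer and every grid configuration.

Moving the earlier weights to a nearest grid configuration changes each $x_\ell x_\ell^T$ by at most $\varepsilon\mu/8$ in norm. The same bound then holds for $G_\ell$ and $H_\ell$. Since $H_\ell\succeq\mu I$, (3) holds with $\varepsilon$ for the weights actually chosen. Lemma B.1 completes the proof. □
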